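\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\oS}{\overline{\Sigma}}

\title{Sharp Limits on Trimming Heavy-Tailed Sample Covariances\\ via Sparse Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability-based robust mean estimation rests on the fact that deleting a few points from a finite covariance sample leaves a second moment matrix of small spectral norm. Diakonikolas, Kane, and Pensia bounded this norm up to a logarithmic factor, which later work removed. We prove a lower bound that holds for all choices of the deleted points at once, and we show that it is asymptotically exact. Suppose that $m$ of $n$ points are deleted, with $m\to\infty$. If $m=o(n)$, then for every covariance $\Sigma$ the worst-case value of the best achievable norm is $(1+o(1))\lambda^*$, where $\lambda^*>\|\Sigma\|$ solves $\tr(\Sigma(\lambda^* I-\Sigma)^{-1})=m$. If $\Sigma$ has no isolated top eigenvalues, we find the exact value for all $m\le n/2$, both for subsets and for fractional weights, and the extremal distribution is a mixture of a Gaussian and a point mass. For identity covariance in dimension $d$ and $n=o(d^2)$ there is a sharp threshold: $\sqrt{Nd}$ deletions bring the remaining $N$ points down to the Gaussian edge $(1+\sqrt{d/N})^2$ for every distribution, and a constant factor fewer do not.
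\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Let $x_1,\dots,x_n$ be i.i.d.\ points in $\R^d$ with mean $\mu$ and covariance $\Sigma$. For $S\subseteq[n]$, write
\[
\oS_S=\frac1{|S|}\sum_{i\in S}(x_i-\mu)(x_i-\mu)^T .
\]
For $N$ standard Gaussian points in high dimension, the spectral norm of this matrix is close to the Bai--Yin edge $(1+\sqrt{d/N})^2$~\cite{YBK88}. For heavy-tailed points it can be far larger. This matters in robust statistics, where efficient algorithms treat a large eigenvalue as evidence of outliers.

Diakonikolas, Kane, and Pensia~\cite{DKP20} showed that the excess can be blamed on a small part of the sample. They call a set $(\eps,\delta)$-\emph{stable}, with respect to $\mu$ and $\sigma^2$, if every subset $S$ containing at least a $1-\eps$ fraction of it has mean within $\sigma\delta$ of $\mu$ and satisfies $\|\oS_S-\sigma^2I\|\le\sigma^2\delta^2/\eps$. Their main theorem finds a large stable subset of the sample with overwhelming probability. It follows that a whole family of robust algorithms has near-subgaussian error. The main step of the proof is to control the following quantities.

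\begin{definition}[Trimmed norms]
Let $1\le m\le n/2$ be an integer, and put $N=n-m$ and $\eps=m/n$. Let $\Delta_{n,\eps}$ consist of the probability vectors $w\in\R^n$ with all entries at most $1/N$, and let $\oS_w=\sum_iw_i(x_i-\mu)(x_i-\mu)^T$. Define
\[
V_\set=\min_{|S|=N}\|\oS_S\|,\qquad V_\wt=\min_{w\in\Delta_{n,\eps}}\|\oS_w\| .
\]
\end{definition}

The bound of~\cite{DKP20} is $O(\|\Sigma\|+\tr(\Sigma)/m)$ up to a logarithm of the stable rank, and that paper asked whether the logarithm is needed. Oliveira, Rico, and Thompson~\cite{ORT26} recently obtained stability without it. Bounds with unspecified constants still leave basic questions open. They do not say whether a trimmed heavy-tailed sample is as good as a Gaussian one, which distributions are hardest, or how much weights gain over subsets. This paper asks:
\begin{center}
\emph{Exactly how small can the spectral norm be made by deleting $m$ points,\\ if nothing is assumed beyond the covariance?}
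\end{center}

\subsection{Our Contributions}

Our lower bounds come from one family of examples. The \emph{sparse Gaussian} with covariance $\Sigma$ and density $p\in(0,1]$ is the law of a vector that is drawn from $\cN(0,\Sigma/p)$ with probability $p$ and is zero otherwise. For $m\to\infty$ we show the following.

\begin{itemize}[leftmargin=*]
\item If $m=o(n)$, the worst-case value of $V_\set$ is the root of a single equation, for every $\Sigma$ (Theorem~\ref{thm:root}).
\item If $\Sigma$ has no isolated top eigenvalues, sparse Gaussians are extremal for both $V_\set$ and $V_\wt$, for all $m\le n/2$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item If $\Sigma=I$ and $n=o(d^2)$, the worst-case value of $V_\set$ reaches the Bai--Yin edge at $m=\sqrt{Nd}$ and stays there (Theorem~\ref{thm:identity}).
\end{itemize}

\paragraph{Basic Notation}
The matrix $\Sigma\ne0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros when needed. We write $\Sigma_\ell$ for the matrix obtained by replacing each $\lambda_j$ with $\min(\lambda_j,\lambda_\ell)$. For $v\in[0,1]^n$ let $A_v=\sum_iv_i(x_i-\mu)(x_i-\mu)^T$. Then $NV_\wt$ is the minimum of $\|A_v\|$ subject to $\sum_i(1-v_i)\le m$, and $NV_\set$ is the same minimum over $v\in\{0,1\}^n$. The symbol $\bullet$ stands for either $\set$ or $\wt$.

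\paragraph{Our Results.}
Let $\lambda^*=\lambda^*(\Sigma)$ be the unique solution in $(\lambda_1,\infty)$ of
\begin{equation}\label{eq:root}
\sum_j\frac{\lambda_j}{\lambda^*-\lambda_j}=m .
\end{equation}
For example, $\lambda^*(I_d)=1+d/m$.

\begin{theorem}\label{thm:root}
For every $\eta\in(0,1)$ there are $m_0,c>0$ such that the following hold for all $m_0\le m\le n/2$, all $d$, and all $\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item Some distribution with covariance $\Sigma$ has $V_\set\ge(1-\eta)\lambda^*$ with probability at least $1-e^{-cm}$.
\item Every distribution with covariance $\Sigma$ has $V_\set\le(1+\eta)\lambda^*/(1-\eps)$ with probability at least $1-e^{-cm}$.
\end{enumerate}
\end{theorem}

The two bounds agree when $m=o(n)$. To treat a constant fraction of deletions, and to treat weights, define for real $s\ge0$
\[
f(z)=\sum_j\frac{\lambda_j}{1-z\lambda_j},\qquad F(s)=\inf_{0<z<1/\lambda_1}\Big(\frac sz+f(z)\Big).
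\]
The function $F(s)$ is the Marchenko--Pastur prediction for the top edge of a sum of $s$ outer products of $\cN(0,\Sigma)$ vectors~\cite{SC95}. For $\Sigma=I_d$ it equals $(\sqrt s+\sqrt d)^2$. Maximizing over real $k$, set
\begin{equation}\label{eq:Lambda}
\Lambda_\set(\Sigma)=\frac nN\max_{m\le k\le n}\frac{F(k-m)}{k},\qquad
\Lambda_\wt(\Sigma)=\frac nN\max_{m\le k\le n}\Big(1-\frac mk\Big)\frac{F(k)}{k},
\end{equation}
with the convention $\Lambda_\bullet(0)=\lambda^*(0)=0$.

A sparse Gaussian of density $k/n$ produces about $k$ nonzero points. The first formula is the predicted norm after deleting $m$ of them blindly. The second is the predicted norm after shrinking all their weights equally. Our main theorem says that inspecting the points does not help.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\eta\in(0,1)$ there are $\ell,m_0,c>0$ such that the following holds for all $m_0\le m\le n/2$, all $d$, all $\Sigma$, and each $\bullet\in\{\set,\wt\}$. Some sparse Gaussian with covariance $\Sigma$ satisfies
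\[
V_\bullet\ge(1-\eta)\Lambda_\bullet(\Sigma_\ell)
\]
with probability at least $1-e^{-cm}$.
\end{theorem}

The next theorem says that no distribution exceeds the values in \eqref{eq:Lambda}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every distribution with covariance $\Sigma$, each $\bullet\in\{\set,\wt\}$, and $0<t\le m/2$, with probability at least $1-2e^{-t}$,
\[
V_\bullet\le\big(1+C\sqrt{t/m}\big)\Lambda_\bullet(\Sigma),
\]
where $C$ is an absolute constant. Also, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:explicit}
V_\set\le\frac nN\Bigg[\|\Sigma\|+\bigg(\frac{\sqrt{\tr\Sigma}+\sqrt{\|\Sigma\|t/2}}{\sqrt m-\sqrt{t/2}}\bigg)^2\Bigg].
\end{equation}
\end{theorem}

The quantities $\Lambda_\bullet$ are monotone and homogeneous in the eigenvalues, so $\Lambda_\bullet(\Sigma_\ell)\ge(\lambda_\ell/\lambda_1)\Lambda_\bullet(\Sigma)$. The two theorems therefore match up to a factor $1+o(1)$ whenever $m\to\infty$ and $\Sigma$ has \emph{no isolated top eigenvalues}, meaning that $\lambda_\ell/\lambda_1\to1$ for each fixed $\ell$. No relation between $d$ and $n$ is needed.

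For $\Sigma=I_d$, the function $(\sqrt{k-m}+\sqrt d)^2/k$ increases up to $k=m+m^2/d$ and then decreases. Hence
\begin{equation}\label{eq:identity}
\Lambda_\set(I_d)=
\begin{cases}
(1+m/N)(1+d/m), & m\le\sqrt{Nd},\\[2pt]
(1+\sqrt{d/N})^2, & m\ge\sqrt{Nd}.
\end{cases}
\end{equation}
The first line exceeds the Bai--Yin edge by $(\sqrt{Nd}-m)^2/(mN)$. When $d=o(m)$ both lines tend to $1$, and a multiplicative estimate cannot tell them apart. The following theorem determines the deviation from $1$ itself.

\begin{theorem}\label{thm:identity}
Let $m\to\infty$ with $m\le n/2$ and $n=o(d^2)$, and let $\Lambda$ be given by \eqref{eq:identity}. Every distribution with covariance $I_d$ satisfies $V_\set-1\le(1+o(1))(\Lambda-1)$ with probability $1-o(1)$. Some sparse Gaussian with covariance $I_d$ satisfies $V_\set-1\ge(1-o(1))(\Lambda-1)$ with probability $1-o(1)$.
\end{theorem}

Thus, in this range, $\sqrt{Nd}$ spare samples are exactly what it takes for the top eigenvalue of any isotropic distribution to be as small as that of $N$ Gaussian points.

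These results limit two specific steps of~\cite{DKP20}. The first is the stability parameter in its Theorem~1.4. The second is the rounding in the proof of its Lemma~D.2, which turns weights in $\Delta_{n,\eps}$ into a set of $(1-2\eps)n$ points and loses a factor $2(1-\eps)/(1-2\eps)$ in the norm.

\begin{proposition}\label{prop:consequences}
Let $m\to\infty$. In each case below, some distribution with covariance $I_d$ has the stated property with probability $1-o(1)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $n=o(d^2)$ and $m\le\min(n/2,\sqrt{Nd})$. If $\eps_1\ge\eps$ and a subset of at least $(1-\eps)n$ points is $(\eps_1,\delta)$-stable with respect to $\mu$ and $1$, then
\[
\delta^2\ge(1-o(1))\,\frac{\eps_1}{\eps}\cdot\frac{d/n+\eps^2}{1-\eps}.
\]
\item Suppose $m=o(d)$ and $m\le n/4$. Every set $S$ of $(1-2\eps)n$ points satisfies
\[
\|\oS_S\|\ge(1-o(1))\frac{2(1-\eps)}{1-2\eps}\min_{w\in\Delta_{n,\eps}}\|\oS_w\| .
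\]
\end{enumerate}
\end{proposition}

All our results concern the upper bound on the second moment matrix in the stability condition. They are not lower bounds on the error of arbitrary mean estimators.

\subsection{Related Work}

The closest results are those of~\cite{DKP20,ORT26}; see also~\cite{HLZ20} for the reweighting problem. The proofs in~\cite{DKP20,ORT26} use truncated empirical processes. They also control the mean and take advantage of higher moments, which we do not, but they do not identify constants or extremal distributions.

Our upper bound uses the barrier method of Batson, Spielman, and Srivastava~\cite{BSS12}, in the form with a soft edge and random shifts due to Srivastava and Vershynin~\cite{SV13}. Chafa\"i and Tikhomirov~\cite{CT18} refined that method to reach the Bai--Yin edge without deletions, under a tail condition on all projections. The idea of discarding the points that violate the barrier comes from Charikar, Steinhardt, and Valiant~\cite[Proposition B.1]{CSV17}, who obtained $V_\set=O(\eps^{-1}(1+d/n))$ for $\Sigma\preceq I$. We add two things: the threshold is tuned to a quantile at every step, and the variance carried by the discarded points is subtracted from the shift of the barrier. This makes the method exact. For matrices with i.i.d.\ entries, the norm attainable by zeroing a small submatrix was studied, up to constant factors, in~\cite{RV18,JSS20}.

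Our lower bound uses the familiar principle that moving many eigenvalues of a random matrix is extremely unlikely; see, e.g.,~\cite{GZ00}. We need a dimension-free version for general $\Sigma$, which we prove by adapting the leave-one-out derivation of the Marchenko--Pastur equation. We extend it to weights using Royen's Gaussian correlation inequality~\cite{Roy14}.

\subsection{Organization}

Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:eval} derives the remaining results. Appendix~\ref{app:tools} states the tools that we cite, and Appendix~\ref{app:edge} proves the elementary properties of $F$.

\section{Lower Bound for Sparse Gaussians}\label{sec:lower}

Among $k$ Gaussian points there are at most $2^k$ subsets, and after rounding there are $e^{O(k)}$ weightings. We show that each has an atypically small norm with probability $e^{-\Omega(k\ell)}$, where $\ell$ is the multiplicity of the top eigenvalue. A large constant $\ell$ then pays for the union bound.

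We use the following facts, proved in Appendix~\ref{app:edge}.

\begin{lemma}\label{lem:edge}
The function $F$ is continuous and nondecreasing. It satisfies $F(\rho s)\ge\rho F(s)$ for $\rho\in[0,1]$, and $F(s)\ge\max(s\lambda_1,\ \tr\Sigma+2\lambda_1\sqrt s)$. For $s>0$ the infimum is attained at the unique $z=z(s)$ with
$s=\sum_j\big(z\lambda_j/(1-z\lambda_j)\big)^2$,
and $F'(s)=1/z(s)$.
\end{lemma}

\subsection{Controlling a Single Subset}

\begin{lemma}\label{lem:tail}
Let $0<\eta\le1/30$, and let $\ell\ge\eta^{-2}$ and $s\ge\ell\eta^{-2}$ be integers. Suppose that $\lambda_1=\dots=\lambda_\ell$. If $y_1,\dots,y_s$ are i.i.d.\ $\cN(0,\Sigma)$, then
\[
\bP\Big(\Big\|\sum_{i=1}^sy_iy_i^T\Big\|\le(1-7\eta)F(s)\Big)\le(s+1)e^{-\eta^3s\ell/4}.
\]
\end{lemma}

\begin{proof}
Scale so that $\lambda_1=1$, and put $x=\eta^3s\ell/4$ and $d_0=s\ell$. The norm in question equals that of the Gram matrix $\sum_j\lambda_jg_jg_j^T$, where the $g_j$ are i.i.d.\ $\cN(0,I_s)$. Let $G=\sum_{j\le d_0}\lambda_jg_jg_j^T$, and define $f_0,F_0$ from $\lambda_1,\dots,\lambda_{d_0}$ alone. Set $u=(1-4\eta)F_0(s)$.

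\emph{Step 1: quadratic forms.}
Split $[d_0]$ into $s$ consecutive blocks of size $\ell$. For a block $J$, let $G_{-J}$ be $G$ without the terms in $J$. Call $J$ \emph{bad} if $\|G_{-J}\|\le(1-\eta)u$ and $R_J=(uI-G_{-J})^{-1}$ satisfies
\[
\sum_{j\in J}g_j^TR_Jg_j<(1-\eta)\,\ell\,\tr R_J .
\]
Under the first condition the eigenvalues of $R_J$ lie in $[1/u,1/(\eta u)]$, so $\tr R_J^2\le(\tr R_J)^2/(\eta s)$. Therefore $2\sqrt{x\ell\tr R_J^2}\le\eta\ell\tr R_J$. The vectors $g_j$, $j\in J$, are independent of $G_{-J}$. By Fact~\ref{fact:LM}, each block is bad with probability at most $e^{-x}$.

\emph{Step 2: if no block is bad, then $\|G\|>(1-\eta)u$.}
Suppose instead that $\|G\|\le(1-\eta)u$. Let $R=(uI-G)^{-1}$ and $\tau=\tr R\ge s/u$. For each block, $R-R_J$ has rank at most $\ell$ and $0\preceq R-R_J\preceq I/(\eta u)$. Hence
\[
\tr R_J\ge\tau-\frac{\ell}{\eta u}\ge(1-\eta)\tau .
\]
Define $q_j=g_j^T(uI-G+\lambda_jg_jg_j^T)^{-1}g_j$. For $j\in J$ we have $q_j\ge g_j^TR_Jg_j$. So the average of $q_j$ over each block is at least $(1-\eta)^2\tau$.

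Let $h(y)=y/(1-y)$, which is increasing and convex on $[0,1)$. Since $uI-G\succ0$, we have $\lambda_jq_j<1$, and the Sherman--Morrison formula gives $\lambda_jg_j^TRg_j=h(\lambda_jq_j)$. On the first block $\lambda_j=1$, so $(1-\eta)^2\tau<1$. Thus $z:=(1-\eta)^3\tau$ is less than $1-\eta$, and $h(z)\le1/\eta$. Applying Jensen's inequality in each block,
\[
u\tau-s=\tr(GR)=\sum_{j\le d_0}h(\lambda_jq_j)\ge\sum_{i=1}^s\ell\,h(\lambda_{i\ell}z)\ge\sum_{\ell<j\le d_0}h(\lambda_jz)\ge zf_0(z)-\frac\ell\eta .
\]
Since $\ell/\eta\le\eta s$, it follows that
\[
u\tau\ge(1-\eta)\big(s+zf_0(z)\big)\ge(1-\eta)zF_0(s)=(1-\eta)^4\tau F_0(s).
\]
This contradicts $u=(1-4\eta)F_0(s)$. So $\|G\|>(1-5\eta)F_0(s)$, except with probability $se^{-x}$.

\emph{Step 3: the remaining eigenvalues.}
Let $T=\sum_{j>d_0}\lambda_j$ and note that $\sum_{j>d_0}\lambda_j^2\le(\tr\Sigma)^2/d_0$. A top unit eigenvector $\omega$ of $G$ is independent of the $g_j$ with $j>d_0$. By Fact~\ref{fact:LM}, except with probability $e^{-x}$,
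\[
\sum_{j>d_0}\lambda_j\langle g_j,\omega\rangle^2\ge T-2\sqrt{x/d_0}\,\tr\Sigma\ge T-\eta F(s).
\]
Let $z_0$ be the minimizer for $F_0(s)$. Lemma~\ref{lem:edge} gives $s\ge d_0(z_0\lambda_{d_0})^2$, so $z_0\lambda_j\le\ell^{-1/2}\le\eta$ for $j>d_0$. Using $z_0$ in the definition of $F$ yields $F(s)\le F_0(s)+T/(1-\eta)$. The norm of the Gram matrix therefore exceeds
\[
(1-5\eta)(F_0(s)+T)-\eta F(s)\ge(1-7\eta)F(s).\qedhere
\]
\end{proof}

\subsection{Controlling All Subsets and Weights}

Write $\psi_\set(k)=F(k-m)$ and $\psi_\wt(k)=(1-m/k)F(k)$. Both are nondecreasing for $k\ge m$.

\begin{lemma}\label{lem:uniform}
Let $0<\eta\le1/30$ and $r=\lceil\eta^{-2}\rceil$. There are $\ell$ and $k_0$, depending only on $\eta$, with the following property. Suppose that $\lambda_1=\dots=\lambda_\ell$, that $k\ge k_0$ is a multiple of $r$, and that $k-m\ge\eta k/4$. Let $y_1,\dots,y_k$ be i.i.d.\ $\cN(0,\Sigma)$. Then, with probability at least $1-e^{-k}$,
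\[
\Big\|\sum_{i=1}^kv_iy_iy_i^T\Big\|\ge(1-15\eta)\psi_\bullet(k)
\]
for all $v$ with $\sum_iv_i\ge k-m$. Here $v\in\{0,1\}^k$ if $\bullet=\set$, and $v\in[0,1]^k$ if $\bullet=\wt$.
\end{lemma}

\begin{proof}
We first choose $\ell$ large, and then $k_0$ large enough for Lemma~\ref{lem:tail} to apply to every $s\ge\eta k_0/4$.

For subsets, apply Lemma~\ref{lem:tail} to each set of $s=k-m$ points. The total failure probability is at most $2^k(k+1)e^{-\eta^4k\ell/16}\le e^{-k}$.

For weights, round each $v_i$ down to a multiple of $1/r$. This can only decrease the norm. It leaves at most $(r+1)^k$ vectors, each with average entry $\bar v\ge1-m/k-1/r$. Fix one of them. By exchangeability we may assume $v_1\ge\dots\ge v_k$.

Cut $[k]$ into $r$ consecutive blocks of equal size, and let $v^{(1)},\dots,v^{(r)}$ be the cyclic shifts of $v$ by multiples of $k/r$. Each coordinate of $\sum_bv^{(b)}$ is a sum of one entry from every block of $v$. Any entry of a block is at least the average of the next block. So every coordinate of $\frac1r\sum_bv^{(b)}$ is at least
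\[
\bar v-\frac1r\ge1-\frac mk-2\eta^2\ge(1-8\eta)\Big(1-\frac mk\Big)=:\nu .
\]
Let $\mathcal C_b$ be the event $\|\sum_iv^{(b)}_iy_iy_i^T\|\le\nu(1-7\eta)F(k)$. These $r$ events have the same probability. Each is a closed symmetric convex set in $(y_1,\dots,y_k)$, because the square root of the left side is a seminorm. If all of them hold, averaging gives $\|\sum_iy_iy_i^T\|\le(1-7\eta)F(k)$. By Fact~\ref{fact:GCI} and Lemma~\ref{lem:tail},
\[
\bP(\mathcal C_1)^r\le\bP(\mathcal C_1\cap\dots\cap\mathcal C_r)\le(k+1)e^{-\eta^3k\ell/4}.
\]
The total failure probability is thus at most $(r+1)^k(k+1)e^{-\eta^3k\ell/(4r)}\le e^{-k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the theorem for $\eta\le1/30$, with $1-21\eta$ in place of $1-\eta$. Take $\ell$ and $r$ from Lemma~\ref{lem:uniform}. We may assume $\Sigma_\ell\neq0$. A sparse Gaussian with covariance $\Sigma_\ell$ is the image of one with covariance $\Sigma$ under a linear contraction, which can only decrease $V_\bullet$. So we may assume $\Sigma=\Sigma_\ell$.

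Let $k^*$ maximize $\psi_\bullet(k)/k$ on $[m,n]$, and put $\bar k=\max(k^*,(1+\eta)m)\le n$. Since $k^*\le\bar k\le(1+\eta)k^*$,
\begin{equation}\label{eq:kbar}
n\psi_\bullet(\bar k)/\bar k\ge(1-\eta)N\Lambda_\bullet .
\end{equation}
We use the density $p=\bar k/n$. For $m_0$ large there is a multiple $k\ge k_0$ of $r$ in $[(1-2\eta^2)\bar k,(1-\eta^2)\bar k]$. Since $\bar k-m\ge\eta\bar k/2$,
\[
k-m\ge(1-4\eta)(\bar k-m)\ge\eta k/4 .
\]
By Lemma~\ref{lem:edge}, this gives $\psi_\bullet(k)\ge(1-5\eta)\psi_\bullet(\bar k)$ in both cases.

By the Chernoff bound, at least $k$ sample points come from the Gaussian component, except with probability $e^{-\eta^4m/2}$. Condition on which points these are, and write the first $k$ of them as $y_i/\sqrt p$. Any admissible $v$ leaves total weight at least $k-m$ on these points. By Lemma~\ref{lem:uniform} and \eqref{eq:kbar}, except with probability $e^{-k}\le e^{-m}$,
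\[
NV_\bullet\ge(1-15\eta)\psi_\bullet(k)/p\ge(1-21\eta)N\Lambda_\bullet .
\]
This proves the theorem. \qed

\section{Upper Bound for Finite Covariance Distributions}\label{sec:upper}

By translating and restricting to the range of $\Sigma$, we may assume $\mu=0$ and $\Sigma\succ0$. We process the points one at a time. Each point receives a score $\xi$ and then a weight $v$ based on that score. The rule depends on the distribution, which is harmless because we only claim that good weights exist.

The analysis sees the distribution only through $b=\E[v\xi]$ and $c=\E\xi$. If the rule discards mass $\gamma\in(0,1/2]$ on average, this pair will lie in one of the convex sets
\[
K_\set(\gamma)=\{(b,c):0\le b\le1-\gamma,\ c\ge b+\gamma\},\qquad
K_\wt(\gamma)=\Big\{(b,c):\gamma<b\le1,\ c\ge\frac{b^2}{b-\gamma}\Big\}.
\]
On both sets $c\ge\gamma$. Let $a_\bullet(\gamma)$ be the supremum of $F(bn)/c$ over $K_\bullet(\gamma)$. Substituting $bn=k-m$ for subsets and $bn=k$ for weights shows that
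\[
a_\bullet(\eps)=N\Lambda_\bullet .
\]
So the lower boundary of $K_\bullet(\eps)$ corresponds to the sparse Gaussians of Section~\ref{sec:lower}, which explains why the two bounds meet. The next lemma is proved in Appendix~\ref{app:edge}.

\begin{lemma}\label{lem:dual}
For $\gamma\in(0,1/2]$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is $z\in(0,1/\lambda_1)$ such that $bn/z+f(z)\le a_\bullet(\gamma)\,c$ for all $(b,c)\in K_\bullet(\gamma)$.
\item We have $a_\bullet(\gamma)\ge n\lambda_1/2$, and $a_\bullet(\rho\gamma)\le\rho^{-2}a_\bullet(\gamma)$ for $\rho\in(0,1]$.
\end{enumerate}
\end{lemma}

\subsection{Controlling a Single Step}

Fix $\phi>0$. As in~\cite{SV13}, the \emph{soft edge} $u(A)$ of a symmetric matrix $A$ is the unique $u>\lambda_{\max}(A)$ with $\tr(uI-A)^{-1}=\phi$. It is a convex function of $A$. Indeed, its epigraph is $\{(A,u):uI-A\succ0,\ \tr(uI-A)^{-1}\le\phi\}$, and the trace of the inverse is convex on positive definite matrices.

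Let $R_\theta=((u(A)+\theta)I-A)^{-1}$. For $\theta>0$ we use the score of~\cite{BSS12}, the positive definite quadratic form
\[
\xi_\theta(y)=\frac{y^TR_\theta^2y}{\phi-\tr R_\theta}+y^TR_\theta y .
\]
It is continuous in $\theta$, and for $y\ne0$ it tends to infinity as $\theta\downarrow0$.

\begin{lemma}\label{lem:step}
If $\E yy^T=I$, then $\E\xi_\theta(y)\le1/\theta+\phi$. For any vector $y$ with $\xi_\theta(y)\le1$,
\[
u(A+yy^T)\le u(A)+\theta\,\xi_\theta(y).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\phi-\tr R_\theta=\theta\tr(R_0R_\theta)\ge\theta\tr R_\theta^2$ and $\tr R_\theta\le\phi$.

For the second, suppose first that $\xi_\theta(y)=1$. Then $y^TR_\theta y<1$, so $(u(A)+\theta)I-A-yy^T$ is positive definite. By the Sherman--Morrison formula, its inverse has trace
\[
\tr R_\theta+\frac{y^TR_\theta^2y}{1-y^TR_\theta y}=\phi .
\]
Thus $u(A+yy^T)=u(A)+\theta$. If $\xi=\xi_\theta(y)\in(0,1)$, write $A+yy^T=(1-\xi)A+\xi(A+yy^T/\xi)$ and use convexity. The case $y=0$ is trivial.
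\end{proof}

\subsection{Choosing the Weights}

\begin{proposition}\label{prop:select}
Let $\gamma\in(0,1/2]$, and let $\phi,\beta,\kappa>0$ satisfy
\begin{equation}\label{eq:line}
c\ge\phi+\beta+b/\kappa\qquad\text{for all }(b,c)\in K_\bullet(\gamma).
\end{equation}
Let $B\succ0$ satisfy $\tr(\Sigma B^{-1})\le\phi$, and let $t>0$. With probability at least $1-2e^{-t}$ there is $v\in[0,1]^n$, with entries in $\{0,1\}$ if $\bullet=\set$, such that
\[
\sum_i(1-v_i)\le\big(\sqrt{\gamma n}+\sqrt{t/2}\big)^2
\qquad\text{and}\qquad
A_v\preceq B+\Big(\kappa n+\frac t{2\beta}\Big)\Sigma .
\]
\end{proposition}

\begin{proof}
Let $y_i=\Sigma^{-1/2}x_i$. We choose $v_1,v_2,\dots$ in turn so that $\E[1-v_i\mid\text{past}]\le\gamma$. By Fact~\ref{fact:bernstein}, the first conclusion then fails with probability at most $e^{-t}$. If $\bP(y_1\ne0)\le\gamma$, we delete all nonzero points and get $A_v=0$. Assume from now on that $\bP(y_1\ne0)>\gamma$.

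Put $M_0=-\Sigma^{-1/2}B\Sigma^{-1/2}$ and $M_i=M_{i-1}+v_iy_iy_i^T$. The assumption on $B$ says that $u(M_0)\le0$. At step $i$, condition on the past and let $\xi_\theta$ be the score of $y_i$ relative to $M_{i-1}$. We choose $\theta$ from the conditional law of the scores, before looking at $y_i$. We then write $\xi=\xi_\theta$, $b=\E[v_i\xi]$, and $c=\E\xi$.

\emph{Rule for subsets.}
Let $\theta$ be the infimum of all $\theta'>0$ with $\bP(\xi_{\theta'}>1)\le\gamma$. Applying \eqref{eq:line} to $(0,\gamma)$ gives $\E\xi_{1/\beta}\le\beta+\phi\le\gamma$, so $\theta$ is finite. It is positive because $\bP(y_i\ne0)>\gamma$. By continuity of the score and Fatou's lemma,
\[
\bP(\xi>1)\le\gamma\le\bP(\xi\ge1).
\]
Set $v_i=1$ if $\xi<1$ and $v_i=0$ if $\xi>1$. Break ties at random so that $\E(1-v_i)=\gamma$. Then $b\le\E v_i=1-\gamma$ and $c-b=\E[(1-v_i)\xi]\ge\gamma$. Hence $(b,c)\in K_\set(\gamma)$.

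\emph{Rule for weights.}
Set $v_i=\min(1,1/\xi_\theta)$. The quantity $\E(1-v_i)$ is continuous in $\theta$ and exceeds $\gamma$ for small $\theta$. Applying \eqref{eq:line} to $(2\gamma,4\gamma)$ gives $\beta+\phi\le4\gamma$. Since $1-v_i\le\xi_\theta/4$, we have $\E(1-v_i)\le\gamma$ at $\theta=1/\beta$. Take the smallest $\theta$ with $\E(1-v_i)=\gamma$.

Here $b=\E\min(\xi,1)\le1$. Since $v_i\xi=1$ whenever $v_i<1$,
\[
0<\E[v_i^2\xi]=b-\E[(1-v_i)v_i\xi]=b-\gamma .
\]
The Cauchy--Schwarz inequality gives $b^2\le c\,(b-\gamma)$. Hence $(b,c)\in K_\wt(\gamma)$.

\emph{The total shift.}
Under either rule, $\sqrt{v_i}\,y_i$ has score $v_i\xi\le1$. Lemma~\ref{lem:step} gives
\[
u(M_i)-u(M_{i-1})\le D_i:=\theta v_i\xi\in[0,\theta].
\]
The same lemma and \eqref{eq:line} give $1/\theta+\phi\ge c\ge\phi+\beta+b/\kappa$. So $\beta\theta\le1$ and $\E D_i=\theta b\le\kappa(1-\beta\theta)$. We now use convexity of the exponential and the inequality $(1-x)(e^{2x}-1)\le2x$ on $[0,1]$. Conditionally on the past,
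\[
\E e^{2\beta D_i}\le1+\kappa(1-\beta\theta)\frac{e^{2\beta\theta}-1}{\theta}\le1+2\beta\kappa\le e^{2\beta\kappa}.
\]
By Markov's inequality, except with probability $e^{-t}$,
\[
\lambda_{\max}(M_n)\le u(M_n)\le\sum_iD_i\le\kappa n+\frac t{2\beta}.
\]
Multiplying on both sides by $\Sigma^{1/2}$ gives the second conclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\eta=\sqrt{t/m}$, $\rho=(1-\eta/\sqrt2)^2\ge1/4$, and $\gamma=\rho\eps$. Then $(\sqrt{\gamma n}+\sqrt{t/2})^2=m$, so Proposition~\ref{prop:select} discards total weight at most $m$.

Take $z$ from Lemma~\ref{lem:dual}(i), let $a=(1+\eta)a_\bullet(\gamma)$, and set
\[
B=a(I-z\Sigma),\qquad\phi=\tr(\Sigma B^{-1})=\frac{f(z)}a,\qquad\kappa=\frac{az}n,\qquad\beta=\frac{\eta\gamma}2 .
\]
On $K_\bullet(\gamma)$ we have $\phi+b/\kappa\le c/(1+\eta)\le c-\beta$, so \eqref{eq:line} holds. Since $B+\kappa n\Sigma=aI$, Proposition~\ref{prop:select} and Lemma~\ref{lem:dual}(ii) give
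\[
NV_\bullet\le a+\frac{t\lambda_1}{\eta\gamma}=a+\frac{\eta n\lambda_1}\rho\le\Big(\frac{1+\eta}{\rho^2}+8\eta\Big)a_\bullet(\eps)\le(1+C\eta)N\Lambda_\bullet .
\]

For \eqref{eq:explicit}, take $\kappa=1$, $\phi+\beta=\gamma$, and $B=(\tr\Sigma/\phi)I$. Then \eqref{eq:line} holds on $K_\set(\gamma)$ by definition, and
\[
NV_\set\le n\lambda_1+\frac{\tr\Sigma}\phi+\frac{\lambda_1t}{2\beta}.
\]
With the best split of $\gamma$ into $\phi$ and $\beta$, the last two terms sum to $(\sqrt{\tr\Sigma}+\sqrt{\lambda_1t/2})^2/\gamma$. Finally, $\gamma n=(\sqrt m-\sqrt{t/2})^2$. \qed

\section{Evaluating the Bounds}\label{sec:eval}

\subsection{Proof of Theorem~\ref{thm:root}}

We first show that, for every $\Sigma$,
\begin{equation}\label{eq:sandwich}
\lambda^*\le\Lambda_\set\le\lambda^*/(1-\eps).
\end{equation}
Equation \eqref{eq:root} says that $f(1/\lambda^*)=m\lambda^*$. Taking $z=1/\lambda^*$ gives $F(k-m)\le k\lambda^*$, which is the second inequality. For the first, write $\Lambda=\Lambda_\set$ and apply Lemma~\ref{lem:dual}(i) with $\gamma=\eps$. The point $(1-\eps,1)$ gives $1/\Lambda\le z<1/\lambda_1$. The point $(0,\eps)$ gives $f(z)\le m\Lambda$. So $\sum_j\lambda_j/(\Lambda-\lambda_j)=f(1/\Lambda)/\Lambda\le m$, which means $\Lambda\ge\lambda^*$.

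Part (ii) follows from \eqref{eq:sandwich} and Theorem~\ref{thm:upper}, with $t$ a small multiple of $\eta^2m$.

For part (i), take $\ell$ from Theorem~\ref{thm:lower} and let $L=\max(\lambda^*(\Sigma_\ell),\lambda_1)$. Some distribution with covariance $\Sigma$ has $V_\set\ge(1-\eta)L$ with the required probability. If $L=\lambda^*(\Sigma_\ell)$, this follows from Theorem~\ref{thm:lower} and \eqref{eq:sandwich}. If $L=\lambda_1$, take the vector whose coordinates in the eigenbasis are $\pm\sqrt{\lambda_j}$, with independent uniform signs. Then every $\oS_S$ has a diagonal entry equal to $\lambda_1$.

It remains to compare $L$ with $\lambda^*(\Sigma)$. Treating the first $\ell$ terms separately, for $m\ge2\ell/\eta^2$ we get
\[
\sum_j\frac{\lambda_j}{(1+\eta)L-\lambda_j}\le\frac\ell\eta+\frac m{1+\eta}\le m .
\]
Hence $\lambda^*(\Sigma)\le(1+\eta)L$. Replacing $\eta$ by $\eta/2$ finishes the proof. \qed

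\subsection{Proof of Theorem~\ref{thm:identity}}

The assumptions imply $d\to\infty$. Both lines of \eqref{eq:identity} satisfy
\begin{equation}\label{eq:excess}
\Lambda-1\ge\max\big(d/m,\sqrt{d/N}\big).
\end{equation}
If $d/m$ is bounded away from zero, then $\Lambda=O(\Lambda-1)$, and Theorems~\ref{thm:lower} and~\ref{thm:upper} give the result. Passing to subsequences, we may therefore assume $d=o(m)$.

\paragraph{Upper bound}
Let $m'=\min(m,\lfloor\sqrt{Nd}\rfloor)$, so that $d=o(m')$. Apply \eqref{eq:explicit} to the first $N+m'$ points, with $m'$ deletions and $t=\sqrt d$. With probability $1-o(1)$,
\[
V_\set\le\Big(1+\frac{m'}N\Big)\Big(1+(1+o(1))\frac d{m'}\Big)=1+(1+o(1))(\Lambda-1).
\]

\paragraph{Lower bound}
Let $\bar s=\min(N,m^2/d)$ and $\bar k=\bar s+m$, so that $\Lambda=n(\sqrt{\bar s}+\sqrt d)^2/(N\bar k)$. Eventually $\bar s\ge m$, and hence $\bar s\ge\bar k/2$. Use the sparse Gaussian of density $\bar k/n$. By Chebyshev's inequality, with probability $1-o(1)$ it produces at least $k=\lfloor\bar k-\bar k^{1/2}d^{1/4}\rfloor$ Gaussian points. Every set of $N$ sample points then contains at least $s=k-m$ of the first $k$ of them. Note that $\sqrt s=\sqrt{\bar s}-O(d^{1/4})$ and $s/d\to\infty$.

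Fix $\eta\in(0,1/3)$, and let $Z$ be an $s\times d$ standard Gaussian matrix. By Fact~\ref{fact:semicircle}, there is $\alpha=\alpha(\eta)>0$ such that the following event eventually has probability at least $1/2$: at least $\alpha d$ singular values of $Z$ exceed $\sqrt s+(1-\eta)\sqrt d$. The vector of ordered singular values is a $1$-Lipschitz function of the matrix in the Frobenius norm. So any matrix of norm at most $\sqrt s+(1-2\eta)\sqrt d$ is at distance at least $\eta\sqrt\alpha\,d$ from this event. Fact~\ref{fact:iso} gives
\[
\bP\big(\|Z\|\le\sqrt s+(1-2\eta)\sqrt d\big)\le e^{-\alpha\eta^2d^2/2}.
\]
There are at most $2^n=e^{o(d^2)}$ subsets. Thus, with probability $1-o(1)$,
\[
V_\set\ge\frac n{N\bar k}\big(\sqrt{\bar s}+(1-3\eta)\sqrt d\big)^2\ge\Lambda-24\eta\sqrt{d/\bar s}\ge\Lambda-24\eta(\Lambda-1),
\]
where the last step is \eqref{eq:excess}. Since $\eta$ was arbitrary, the theorem follows. \qed

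\subsection{Proof of Proposition~\ref{prop:consequences}}

(i) Any $N$ points of the stable set form at least a $1-\eps_1$ fraction of it. So $V_\set\le1+\delta^2/\eps_1$. Now apply Theorem~\ref{thm:identity}, noting that $\Lambda-1=(\eps+d/m)/(1-\eps)$ when $m\le\sqrt{Nd}$.

(ii) For $\Sigma=I_d$ we have $\max_k(1-m/k)\,d/k=d/(4m)$, attained at $k=2m$. Since $m=o(d)$, this gives $\Lambda_\wt=(1+o(1))\,d/(4m(1-\eps))$. With $2m$ deletions, \eqref{eq:identity} gives $\Lambda_\set=(1+o(1))\,d/(2m(1-2\eps))$. Take the sparse Gaussian that Theorem~\ref{thm:lower} provides for subsets with $2m$ deletions, and bound its $V_\wt$ by Theorem~\ref{thm:upper}. \qed

\section{Conclusions and Open Problems}

We determined the worst-case spectral norm of an optimally trimmed finite covariance sample as the number of deletions grows. For subsets with $m=o(n)$ the answer holds for every covariance. For weights, and for a constant fraction of deletions, it holds when there are no isolated top eigenvalues.

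Two questions remain. First, we do not know the exact value when a few eigenvalues are isolated and either weights are allowed or $m$ is proportional to $n$. An informed choice of deletions may be able to move a single outlying eigenvalue, so the answer could be smaller than \eqref{eq:Lambda}. Second, under a bound on higher moments, sparse Gaussians of small density are no longer admissible. It would be interesting to find the extremal distributions in that setting, for both ends of the spectrum.

\appendix
\section*{Appendix}

\section{Tools from Probability}\label{app:tools}

\begin{fact}[{\cite[Lemma 1]{LM00}}]\label{fact:LM}
Let $\zeta_i$ be i.i.d.\ $\cN(0,1)$, let $\alpha_i\ge0$, and let $x>0$. With probability at least $1-e^{-x}$, we have $\sum_i\alpha_i\zeta_i^2\ge\sum_i\alpha_i-2\sqrt{x\sum_i\alpha_i^2}$.
\end{fact}

\begin{fact}[\cite{Roy14}]\label{fact:GCI}
For a centered Gaussian measure $\bP$ on a finite-dimensional space and closed symmetric convex sets $\mathcal C,\mathcal C'$, we have $\bP(\mathcal C\cap\mathcal C')\ge\bP(\mathcal C)\bP(\mathcal C')$.
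\end{fact}

\begin{fact}[Bernstein's inequality; see {\cite[Chapter 2]{BLM13}}]\label{fact:bernstein}
Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means at most $\gamma$. Then $\E e^{\alpha\sum_iY_i}\le\exp(\gamma n(e^\alpha-1))$ for $\alpha\ge0$. Consequently $\sum_iY_i\le\gamma n+\sqrt{2\gamma nt}+t/3$ with probability at least $1-e^{-t}$.
\end{fact}

\begin{fact}[\cite{BY88}]\label{fact:semicircle}
Let $Z$ be an $s\times d$ standard Gaussian matrix, with $d\to\infty$ and $s/d\to\infty$. The empirical spectral distribution of $(Z^TZ-sI)/\sqrt{sd}$ converges in probability to the semicircle law on $[-2,2]$.
\end{fact}

\begin{fact}[Gaussian isoperimetry; see {\cite[Chapter 10]{BLM13}}]\label{fact:iso}
If a set has standard Gaussian measure at least $1/2$, then the points at Euclidean distance at least $x$ from it have measure at most $e^{-x^2/2}$.
\end{fact}

\section{Properties of the Edge Function}\label{app:edge}

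\begin{proof}[Proof of Lemma~\ref{lem:edge}]
The function $F$ is an infimum of increasing affine functions of $s$ with positive intercepts. So it is nondecreasing, concave, and upper semicontinuous, and hence continuous on $[0,\infty)$. The same description gives $F(\rho s)\ge\rho F(s)$. The two lower bounds follow from $s/z\ge s\lambda_1$ and $f(z)\ge\tr\Sigma+z\lambda_1^2$.

For $s>0$, the function $s/z+f(z)$ is strictly convex in $z$ and is stationary when $s=z^2f'(z)$, which is the stated equation. The map $z\mapsto z^2f'(z)$ is a smooth bijection from $(0,1/\lambda_1)$ to $(0,\infty)$ with positive derivative. So $z(s)$ is smooth, and the chain rule gives $F'(s)=1/z(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(i) Write $a=a_\bullet(\gamma)$. The supremum defining $a$ is attained at a point $(b^*,c^*)$ with $b^*>0$. For subsets, it is the maximum of $F(bn)/(b+\gamma)$ on $[0,1-\gamma]$, and $b=0$ is not a maximizer because $F(bn)\ge F(0)+2\lambda_1\sqrt{bn}$. For weights, it is the maximum of $F(bn)(b-\gamma)/b^2$ on $[\gamma,1]$, and this function vanishes at $b=\gamma$.

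Let $z=z(b^*n)$. On the convex set $K_\bullet(\gamma)$, the function $F(bn)-ac$ is at most zero and vanishes at $(b^*,c^*)$. Its derivative at that point in the direction of any $(b,c)\in K_\bullet(\gamma)$ is therefore nonpositive:
\[
(b-b^*)n/z-a(c-c^*)\le0 .
\]
Adding the identity $b^*n/z+f(z)-ac^*=0$ proves the claim.

(ii) The points $(1-\gamma,1)\in K_\set(\gamma)$ and $(1,1/(1-\gamma))\in K_\wt(\gamma)$ give $a_\bullet(\gamma)\ge(1-\gamma)n\lambda_1\ge n\lambda_1/2$.

For the second claim, note that $\rho(1-\rho\gamma)\le1-\gamma$, because $\gamma(1+\rho)\le1$. Given $(b,c)\in K_\bullet(\rho\gamma)$, we exhibit a point of $K_\bullet(\gamma)$ whose objective value is at least $\rho^2F(bn)/c$, by Lemma~\ref{lem:edge}.
\begin{itemize}
\item For subsets, take $(\rho b,c/\rho)$. Here $\rho b\le1-\gamma$ and $c/\rho\ge\rho b+\gamma$.
\item For weights with $b\le\rho$, take $(b/\rho,c/\rho)$. The constraint $c\ge b^2/(b-\rho\gamma)$ rescales to the required one.
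\item For weights with $b>\rho$, take $(1,c/\rho^2)$. It is admissible because
\[
\frac1c\le\frac{1-\rho\gamma/b}{b}\le\frac{1-\rho\gamma}{\rho}\le\frac{1-\gamma}{\rho^2}.\qedhere
\]
\end{itemize}
\end{proof}

\end{document}
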